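# The optimal dimension of terminal embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal embedding preserves the distances between $n$ data points and arbitrary queries. We determine the worst-case dimension of such embeddings, up to constant factors, for all parameters. For data in $\mathbb R^d$ and distortion $\varepsilon$ it is $\min\{d,n,\varepsilon^{-2}\log n\}$. The recently proved sharp Johnson–Lindenstrauss bound $\varepsilon^{-2}\log(2+\varepsilon^2n)$ therefore fails for terminal embeddings. We also find the optimal dimension for every finite number of queries.

We then consider individual data sets under additive error. Here the optimal dimension is the metric entropy of the symmetric convex hull of the data, up to powers of $\log(1/\varepsilon)$ and a constant factor in the error. A polynomial-time algorithm attains this bound, and so competes with all nonlinear embeddings on every input.

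## I. Introduction

Distance-preserving dimensionality reduction is a basic tool in learning and similarity search. The Johnson–Lindenstrauss (JL) lemma [1] preserves the distances within a data set that is known in advance. A nearest neighbor classifier or a retrieval system also needs the distances from the data to queries that arrive later. The following notion captures this requirement.

**Definition 1** ([2]). Let $X\subseteq Y\subseteq\mathbb R^d$. A map $f:Y\to\mathbb R^m$ is an *$\varepsilon$-terminal embedding* if
$$\big|\,\|f(x)-f(y)\|^2-\|x-y\|^2\big|\le\varepsilon\|x-y\|^2\qquad(x\in X,\ y\in Y).\tag{1}$$
It is *$\varepsilon$-additive* if $Y$ lies in the unit ball and the left side of (1) is at most $\varepsilon$. The points of $X$ are the *terminals*.

Narayanan and Nelson [4] showed that $O(\varepsilon^{-2}\log n)$ dimensions suffice for $n$ terminals, even when $Y=\mathbb R^d$. This matched the best JL bound then known, so queries appeared to cost nothing. Jain [7] has since lowered the JL bound to the optimal $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ by adapting the map to the data. This paper asks how much adaptivity can save in the presence of queries.

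Our first contribution settles the worst case. With $n$ terminals among $N\le\infty$ points, the optimal dimension has order
$$\min\Big\{d,\ n,\ \frac{\log n}{\varepsilon^2},\ \frac{\log(2+\varepsilon^2N)}{\varepsilon^2}\Big\}.\tag{2}$$
The lower bound is the new part. For example, let $\varepsilon^2=(\log n)/n$. Any $n$ points then embed in $O(n\log\log n/\log n)$ dimensions, but a terminal embedding may need $\Omega(n)$. As far as we know, this is the first separation between the worst-case dimensions of the two problems.

Our second contribution concerns a given data set. We characterize its optimal additive dimension by one covering number, and we compute an embedding whose dimension is within a factor $O(\log^5(1/\varepsilon))$ of optimal, with error $O(\varepsilon)$. The factor does not depend on $n$ or $d$.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,C$ denote positive absolute constants. The Gaussian width of $T$ is $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is standard Gaussian. We write $\pm X=X\cup(-X)$.

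**Definition 2.** For finite $X\subset B$, let $a_\varepsilon(X)$ be the least dimension $m\ge1$ of an $\varepsilon$-additive embedding with $Y=B$. Let $h_\delta(X)$ be the logarithm of the least size of a $\delta$-net of $\operatorname{conv}(\pm X)$ contained in that set.

**Outline:** Section II reviews earlier work and states the problems. Section III gives the design and the algorithm. Section IV proves the two main theorems. Examples and conclusions follow in Sections V and VI.

## II. Background and problem description

Elkin, Filtser and Neiman [2] introduced terminal embeddings and obtained constant distortion in $O(\log n)$ dimensions. Mahabadi et al. [3] obtained distortion $\varepsilon$ in $O(\varepsilon^{-4}\log n)$ dimensions, which [4] improved to $O(\varepsilon^{-2}\log n)$. When $Y=X$, the worst-case dimension is
$$\Theta\big(\min\{d,\ n-1,\ \varepsilon^{-2}\log(2+\varepsilon^2n)\}\big).\tag{3}$$
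The lower bound in (3), valid for nonlinear maps, is due to Larsen and Nelson [5] and Alon and Klartag [6]. The upper bound is Jain's [7].

Let $M(n,N,d,\varepsilon)$ be the least $m$ for which (1) can be met for all $X\subseteq Y\subseteq\mathbb R^d$ with $|X|\le n$ and $|Y|\le N$. Our first problem is to determine $M$. The known bounds leave a gap when $1\ll\varepsilon^2n=n^{o(1)}$.

Arguments that use only the rank of the table of inner products cannot close this gap for orthonormal terminals. By the theorem of Garnaev and Gluskin [10], their inner products with all unit queries have an entrywise $\varepsilon$-approximation of rank $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$. Our proof uses the additional fact that an embedded query must keep its length.

Our second problem is to approach $a_\varepsilon(X)$ for a given $X$. Existing data-dependent bounds for terminal embeddings have the form $w(T)^2/\varepsilon^2$, where $T$ is the set of normalized secants [8]. Such bounds can be far from optimal. Błasiok and Tsourakakis [9] proposed keeping a principal subspace and projecting the residual at random. We use a map of that form, but choose the subspace by a different convex program and prove that the result is nearly optimal among all maps.

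## III. Proposed design and algorithm

### A. Reformulation as a convex program

Let $T=-T$ be a finite subset of $B$. Following [4], we seek a matrix $\Phi$ with
$$\big|\,\|\Phi z\|-\|z\|\,\big|\le\delta\qquad(z\in\operatorname{conv}T).\tag{4}$$
Such a matrix can serve every query.

**Lemma 1** ([3], [4]). *If (4) holds, then for every $y$ there is a vector $u(y)$ with $\|u(y)\|\le\|y\|$ and $|\langle u(y),\Phi v\rangle-\langle y,v\rangle|\le\delta\|y\|$ for all $v\in T$.*

*Proof.* By the minimax theorem,
$$\min_{\|u\|\le\|y\|}\ \max_{z\in\operatorname{conv}T}\big(\langle y,z\rangle-\langle u,\Phi z\rangle\big)=\max_{z\in\operatorname{conv}T}\big(\langle y,z\rangle-\|y\|\|\Phi z\|\big)\le\delta\|y\|.$$
The symmetry of $T$ gives the absolute value. ∎

To find $\Phi$, we minimize over $d\times d$ matrices the convex function
$$\Psi(H)=\delta^{-1}w\big((I-H)T\big)+\|H\|_F.\tag{5}$$
The second term controls the number of directions kept exactly. The first controls the number of random measurements needed for the rest.

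**Lemma 2.** *Let $P$ project onto the right singular vectors of $I-H$ with singular values at least $1/2$. Then $\operatorname{rank}(I-P)\le4\Psi(H)^2$ and $w(PT)\le2\delta\Psi(H)$.*

*Proof.* Each remaining right singular vector $x$ satisfies $\|Hx\|>1/2$, so there are at most $4\|H\|_F^2$ of them. Moreover, $P\preceq4(I-H)^{\mathsf T}(I-H)$. Hence $2(I-H)^{\mathsf T}g$ has the law of $Pg$ plus an independent centered Gaussian. Jensen's inequality gives $w(PT)\le2w((I-H)T)$. ∎

Given $P$, let $G$ have $m_1$ rows and independent standard Gaussian entries, and set
$$\Phi z=\big((I-P)z,\ m_1^{-1/2}GPz\big),\tag{6}$$
with the first part written in an orthonormal basis of $\ker P$. The matrix deviation inequality [11] states that
$$\mathbb E\sup_{z\in D}\big|\|Gz\|-\sqrt{m_1}\|z\|\big|\le Cw(D)$$
for every bounded symmetric set $D$. We also have $|\|\Phi z\|-\|z\||\le|m_1^{-1/2}\|GPz\|-\|Pz\||$. Thus, for an absolute constant $C_0$,
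$$m_1\ge C_0\,w(PT)^2/\delta^2\quad\Longrightarrow\quad\text{(4) holds with probability at least }0.9.\tag{7}$$

### B. The algorithm

Algorithm 1 minimizes (5) by stochastic subgradient descent. Each round makes a rank-one update at the data point whose residual is best aligned with a random direction.

---

**Algorithm 1**

**Input:** finite $X\subset B$ and $\varepsilon$.

**Initialize** $\delta=2\varepsilon$, $r=\lceil4d^2/\delta^2\rceil$, $\alpha=\delta^2/(4d)$ and $H_1=0$. Choose a maximal $S\subseteq X$ with pairwise distances greater than $2\delta$, and put $T=\pm S$.

1. **For** $i=1,\dots,r$, draw a Gaussian $g$, find $v\in T$ maximizing $\langle g,(I-H_i)v\rangle$, and set
$$H_{i+1}=H_i+\alpha\big(gv^{\mathsf T}/\delta-H_i/\|H_i\|_F\big),\qquad\text{with }0/0=0.$$
2. Obtain $P$ from $\bar H=\frac1r\sum_{i\le r}H_i$ as in Lemma 2.
3. Let $\hat w$ be the empirical estimate of $w(PT)$ from $\lceil10/\delta^2\rceil$ samples. Form (6) with $m_1=\lceil C_0(\hat w/\delta+1)^2\rceil$.

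**Return** $f(x)=(\Phi\bar x,0)$ for $x\in X$, where $\bar x$ is a nearest point of $S$, and
$$f(y)=\Big(u(y),\sqrt{\|y\|^2-\|u(y)\|^2}\Big)\qquad(y\in B\setminus X).$$

---

The construction takes $\operatorname{poly}(n,d,1/\varepsilon)$ arithmetic operations and one singular value decomposition. As in [3], [4], a query is embedded by solving the convex program in Lemma 1.

## IV. Analysis

### A. The worst-case dimension

**Theorem 1.** *For $d\ge2$, $2\le n\le N\le\infty$ and $0<\varepsilon\le1/20$,*
$$M(n,N,d,\varepsilon)=\Theta\Big(\min\Big\{d,\ n,\ \frac{\log(2+\min\{n,\varepsilon^2N\})}{\varepsilon^2}\Big\}\Big).$$

The main step shows that an orthonormal basis cannot be compressed even by half.

**Proposition 1.** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, $s=\lceil e^{6t}\rceil$ and $\eta=3\varepsilon$. Let $p$ be a positive multiple of $s$, and suppose that*
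$$\eta\le1/s,\qquad\eta^2p\le t/1296.\tag{8}$$
*For $X=\{0,e_1,\dots,e_p\}$ there is a set $Q\subset B$ of at most $ps^5$ queries such that every $\varepsilon$-terminal or $\varepsilon$-additive embedding with $Y=X\cup Q$ has dimension greater than $p/2$.*

The idea is as follows. A sparse query must be mapped close to the corresponding linear combination of the embedded terminals. We test its inner products against a vector in the kernel of that linear map. Thresholding the test vector reduces its $\ell_1$ norm by a factor of order $\sqrt t$, while keeping its correlation with the query.

*Proof.* We take $t_0$ large enough for each estimate below.

*Step 1: the threshold function.* Let $U$ be standard normal. Define
$$\kappa=\frac1{\Pr(|U|>\sqrt t)},\qquad\psi(x)=\kappa\operatorname{sign}(x)\,(|x|-\sqrt t)_+,\qquad\chi(x)=\psi(x)-x.$$
Then $\kappa\le e^t$, and both $\psi$ and $\chi$ are odd and $\kappa$-Lipschitz. The inequality $\Pr(U>a+x)\le e^{-ax}\Pr(U>a)$ for $a,x\ge0$ gives
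$$\mathbb E|\psi(U)|\le1/\sqrt t.\tag{9}$$
Gaussian integration by parts gives $\mathbb E\,U\psi(U)=\mathbb E\psi'(U)=1$. Thus the Hermite expansion of $\chi$ starts in degree three. For jointly Gaussian standard normals $U,V$ with correlation $\rho$, it follows that
$$\mathbb E\,V\chi(U)=0,\qquad|\mathbb E\,\chi(U)\chi(V)|\le\kappa^2\rho^2.\tag{10}$$

*Step 2: the queries.* Consider the four 1-Lipschitz functions $x$, $|x|$, $\chi(x)/\kappa$ and $|\psi(x)|/\kappa$. There is a multiset $\mathcal G\subset\mathbb R^s$ of $s^6$ vectors, each of norm at most $2\sqrt s$, with the following property:

> (∗) For any $\varphi,\varphi'$ among these functions and any unit vectors $a,b$, the averages over $\mathcal G$ of $\varphi(\langle a,g\rangle)$ and of $\varphi(\langle a,g\rangle)\varphi'(\langle b,g\rangle)$ are within $1/s$ of their Gaussian expectations.

To see this, draw independent Gaussians and replace by zero those of norm greater than $2\sqrt s$. This changes each expectation by at most $e^{-cs}$. The resulting variables are bounded by $4s$ and are $4s$-Lipschitz in each of $a$ and $b$. A net of mesh $s^{-3}$ for the pairs $(a,b)$ has $e^{O(s\log s)}$ elements. At each of them, Hoeffding's inequality bounds the probability of a deviation exceeding $1/(2s)$ by $2e^{-cs^2}$. A union bound proves (∗).

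Partition $[p]$ into $p/s$ blocks of size $s$. Let $Q$ contain the vectors $g/(2\sqrt s)$, $g\in\mathcal G$, placed on each block. We write $\hat{\mathbb E}$ for the average over $\mathcal G$.

*Step 3: queries are mapped almost linearly.* Suppose that $f$ is an embedding of dimension $m\le p/2$, translated so that $f(0)=0$. Let $\Phi$ have columns $f(e_j)$, and put $E=\Phi^{\mathsf T}\Phi-I$. By polarization, $f$ preserves to within $\eta$ all squared norms and all inner products with a terminal. In particular, $|E_{jk}|\le\eta$.

Let $\Pi$ be the orthogonal projection onto $\ker\Phi$. Since $\operatorname{tr}\Pi\ge p/2$, some block has a coordinate projection $D$ with $\operatorname{tr}(D\Pi)\ge s/2$. Regard $g\in\mathcal G$ as supported on this block, and set
$$u_g=2\sqrt s\,f\big(g/(2\sqrt s)\big),\qquad c_g=u_g-\Phi g.$$
Then
$$\|\Phi^{\mathsf T}u_g-g\|_\infty\le2\eta\sqrt s,\qquad\|u_g\|^2\le\|g\|^2+4\eta s.\tag{11}$$
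Since $\|g\|_1\le2s$, expanding the square gives
$$\|c_g\|^2\le4\eta s+8\eta s^{3/2}+g^{\mathsf T}Eg.$$
By (∗), $\hat{\mathbb E}\,g^{\mathsf T}Eg\le2\eta s$. Hence
$$\hat{\mathbb E}\|c_g\|^2\le14\eta s^{3/2}.\tag{12}$$
Also, $-Eg=\Phi^{\mathsf T}c_g+(g-\Phi^{\mathsf T}u_g)$. By (11), every $\zeta\in\mathbb R^p$ therefore satisfies
$$-g^{\mathsf T}E\zeta\le\langle c_g,\Phi\zeta\rangle+2\eta\sqrt s\,\|\zeta\|_1.\tag{13}$$

*Step 4: the test vector.* Put $a_j=D\Pi e_j$ and $\sigma_j=\|a_j\|$, so that $(\Pi g)_j=\langle a_j,g\rangle$. The Gram matrix of the $a_j$ is $\Pi D\Pi$, a contraction of rank at most $s$. Consequently,
$$\frac s2\le\sum_j\sigma_j^2\le s,\qquad\sum_j\sigma_j\le\sqrt{ps},\qquad\sum_{j,k}\langle a_j,a_k\rangle^2\le s.\tag{14}$$
Let $J=\{j:\sigma_j^2\ge s/(pt)\}$. Define $\xi_j=\sigma_j\chi(\langle a_j,g\rangle/\sigma_j)$ for $j\in J$, and $\xi_j=0$ otherwise. We apply (13) to
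$$\zeta=\Pi g+\xi$$
and estimate its three terms.

First, $E\Pi=-\Pi$, so $-g^{\mathsf T}E\zeta=\|\Pi g\|^2-\sum_j\langle DEe_j,g\rangle\xi_j$. Each summand has Gaussian expectation zero by (10), and $\|DEe_j\|\le\eta\sqrt s$. Using (∗), (14) and (8),
$$\hat{\mathbb E}\big[-g^{\mathsf T}E\zeta\big]\ge\Big(1-\frac1s\Big)\frac s2-\eta\sqrt s\cdot\sqrt{ps}\cdot\frac\kappa s\ge\frac s3.\tag{15}$$

Second, $\zeta_j=\sigma_j\psi(\langle a_j,g\rangle/\sigma_j)$ for $j\in J$. For $j\notin J$ we have $\hat{\mathbb E}|\zeta_j|\le\sigma_j<\sqrt{s/(pt)}$. By (9) and (∗),
$$\hat{\mathbb E}\|\zeta\|_1\le\sqrt{ps}\Big(\frac1{\sqrt t}+\frac\kappa s\Big)+\sqrt{\frac{ps}t}\le3\sqrt{\frac{ps}t}.$$
Together with (8), this gives
$$2\eta\sqrt s\,\hat{\mathbb E}\|\zeta\|_1\le s/6.\tag{16}$$

Third, $\Phi\zeta=\Phi\xi$. For $j,k\in J$, (10) and (∗) give
$$|\hat{\mathbb E}\,\xi_j\xi_k|\le\kappa^2\Big(\frac{\langle a_j,a_k\rangle^2}{\sigma_j\sigma_k}+\frac{\sigma_j\sigma_k}s\Big).$$
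The diagonal terms sum to at most $2\kappa^2s$. Since $\sigma_j\sigma_k\ge s/(pt)$, (14) shows that all the terms sum to at most $\kappa^2(pt+p)$. Therefore
$$\hat{\mathbb E}\|\Phi\zeta\|^2=\hat{\mathbb E}\|\xi\|^2+\sum_{j,k}E_{jk}\,\hat{\mathbb E}\,\xi_j\xi_k\le2\kappa^2(s+\eta pt).\tag{17}$$

*Step 5: the contradiction.* Average (13), insert (15) and (16), and apply Cauchy–Schwarz with (12) and (17). We obtain
$$s^2/36\le28\kappa^2\eta s^{3/2}(s+\eta pt).$$
By (8), this implies
$$1\le1008\,\kappa^2\Big(\eta\sqrt s+\frac{\eta^2pt}{\sqrt s}\Big)\le1008\,(1+t^2)\,e^{-t},$$
which is false for $t\ge t_0$. ∎

*Proof of Theorem 1.* For the upper bounds, the identity uses $d$ dimensions. Recording the projection onto the affine span of $X$ and the distance to that span is exact and uses at most $n$ dimensions. The other two terms of (2) come from [4] and from (3) applied to all of $Y$.

For the lower bound, put
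$$q=\min\{d,n-1\},\qquad\lambda=\log(2+\varepsilon^2n),\qquad\ell=\log(2+\min\{n,\varepsilon^2N\}).$$
We must show that $M\ge c\min\{q,\ell/\varepsilon^2\}$. Fix a large constant $C_1\ge2$. If $q\le\varepsilon^{-2}$ or $\ell\le C_1\lambda$, the claim follows from (3).

Otherwise, the inequalities $\ell\le2\log(1/\varepsilon)+\lambda$ and $\ell\le\log(N/n)+\lambda$ give
$$\varepsilon\le e^{-\ell/4},\qquad N/n\ge e^{\ell/2}.$$
Set $t=\ell/100$, which is at least $t_0$ when $C_1$ is large. With $s$ and $\eta$ as in Proposition 1, we have $s\le e^{7t}$, $\eta\le1/s$ and $1+s^5\le N/n$.

Both $q$ and $t/(1296\eta^2)$ are at least $s$. Let $p$ be the largest multiple of $s$ that exceeds neither of them. Then (8) holds and $p\ge c\min\{q,\ell/\varepsilon^2\}$. The instance of Proposition 1 fits in $\mathbb R^d$, has at most $n$ terminals, and has at most $n(1+s^5)\le N$ points. Hence $M>p/2$. ∎

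### B. Guarantees for every data set

**Theorem 2.** *Let $X\subset B$ be finite and $0<\varepsilon\le1/20$.*

*(a) $h_{2\varepsilon}(X)\le(a_\varepsilon(X)+2)\log(5/\varepsilon)$.*

*(b) With probability at least $2/3$, Algorithm 1 returns a $60\varepsilon$-additive embedding of dimension at most $C(1+h_{2\varepsilon}(X))\log^4(1/\varepsilon)$.*

Part (a) is the covering argument that Alon et al. [12] use for approximate rank. Part (b) needs two lemmas. Let $\delta,S,T$ be as in Algorithm 1. Let $\mathcal N$ be a smallest $\delta$-net of $K=\operatorname{conv}(\pm X)$, and put $k=1+\log|\mathcal N|$. The separation of $S$ gives $|S|\le|\mathcal N|$.

The first lemma is a form of the geometric lemma of Milman and Szarek [13]. Its proof uses Maurey's sampling argument.

**Lemma 3.** *There are a continuous function $\gamma\ge0$ with $\mathbb E\gamma(g)^2\le Ck$ and a number $\beta\le C\delta\log(1/\delta)$ such that*
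$$\langle g,z\rangle\le\gamma(g)(\|z\|+\beta)\qquad(g\in\mathbb R^d,\ z\in\operatorname{conv}T).$$

*Proof.* Let $\pi:K\to\mathcal N$ select a nearest point. Let $R$ consist of the vectors $v-\pi(v)$, where $v$ is either in $T$ or is a midpoint of two points of $\mathcal N$. Then $R\subset\delta B$ and $|\mathcal N\cup R|\le4|\mathcal N|^2$.

Define $\gamma(g)$ as the maximum of $|\langle g,x\rangle|/\|x\|$ over nonzero $x\in\mathcal N\cup R$, with an empty maximum equal to zero. The standard bound on Gaussian maxima gives $\mathbb E\gamma^2\le Ck$.

Every average of $2^j$ points of $T$ lies in $\mathcal N+(j+1)\operatorname{conv}R$. This is clear for $j=0$. For the inductive step, split the average into two halves and round the midpoint of their two net points. This adds one element of $R$.

Write such an average as $Z=x+(j+1)b$, with $x\in\mathcal N$ and $b\in\operatorname{conv}R$. Then $\|x\|\le\|Z\|+(j+1)\delta$ and $\langle g,b\rangle\le\gamma(g)\delta$. Therefore
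$$\langle g,Z\rangle\le\gamma(g)\big(\|Z\|+2(j+1)\delta\big).$$
Now let $Z$ average $2^j$ independent points of $T$, each with mean $z$. We have $\mathbb EZ=z$ and $\mathbb E\|Z\|\le\|z\|+2^{-j/2}$. Take expectations over $Z$, with $j=\lceil2\log_2(1/\delta)\rceil$ and $\beta=(2j+3)\delta$. ∎

The second lemma turns this estimate into a matrix. It uses Pisier's technique for bounding the $K$-convexity constant [14].

**Lemma 4.** $\min_H\Psi(H)\le C\sqrt k\,\log^2(1/\delta)$.

*Proof.* Write $\|x\|_T=\max_{v\in T}\langle x,v\rangle$. This is a seminorm bounded by $\|x\|$. The minimax theorem and Lemma 3 give
$$\min_{\|b\|\le\gamma(g)}\|g-b\|_T=\max_{z\in\operatorname{conv}T}\big(\langle g,z\rangle-\gamma(g)\|z\|\big)\le\beta\gamma(g).$$
Let $F(g)$ be the vector of least norm with $\|g-F(g)\|_T\le\beta\gamma(g)$. Then
$$\mathbb E\|F(g)\|^2\le Ck,\qquad\mathbb E\|g-F(g)\|_T\le C\beta\sqrt k.$$
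Expand $F=\sum_iF_i$ by Hermite degree, and write $F_1(g)=H^{\mathsf T}g$. Orthogonality gives $\|H\|_F\le C\sqrt k$.

Put $L=\lceil\log_2(1/\delta)\rceil$. Bernstein's inequality states that $|\theta'(0)|\le2L\max_{[-1/2,1/2]}|\theta|$ for every polynomial $\theta$ of degree at most $L$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2L$, with $\int\theta\,d\nu=\theta'(0)$ for all these polynomials. Define
$$(\mathcal UF)(g)=\int\mathbb E_{g'}F\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\,d\nu(\rho),$$
where $g'$ is an independent standard Gaussian.

The operator $\mathcal U$ multiplies the part of degree $i$ by $\int\rho^i\,d\nu$. It thus fixes the identity map, and
$$\mathcal UF=F_1+e,\qquad(\mathbb E\|e\|^2)^{1/2}\le2L\,2^{-L}\,C\sqrt k.$$
By Jensen's inequality, $\mathcal U$ increases $\mathbb E\|\cdot\|_T$ by a factor of at most $2L$. Hence
$$w((I-H)T)=\mathbb E\|g-F_1(g)\|_T\le2L\,\mathbb E\|g-F(g)\|_T+\mathbb E\|e\|\le C\delta\sqrt k\log^2(1/\delta).\qquad∎$$

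*Proof of Theorem 2.* (a) Let $f$ be $\varepsilon$-additive of dimension $m$. Let $V\subseteq\mathbb R^X$ be spanned by the constant function, the function $\|x\|^2-\|f(x)\|^2$, and the coordinates of $f$. By polarization, for each unit $y$ the function $\langle y,\cdot\rangle$ is uniformly within $\varepsilon/2$ of some $\phi_y\in V$.

Define
$$\|\mu\|_V=\sup\{\langle\mu,\phi\rangle:\phi\in V,\ \|\phi\|_\infty\le1\}.$$
This seminorm is at most $\|\mu\|_1$, and its quotient space has dimension at most $m+2$. By the volume bound, the $\ell_1$ unit ball contains an $\varepsilon/2$-net for this seminorm of size at most $(5/\varepsilon)^{m+2}$.

If $\mu,\mu'$ lie in that ball and $\|\mu-\mu'\|_V\le\varepsilon/2$, then for every unit $y$,
$$\Big\langle y,\sum_x(\mu_x-\mu'_x)x\Big\rangle\le\langle\mu-\mu',\phi_y\rangle+\varepsilon\le\frac\varepsilon2\Big(1+\frac\varepsilon2\Big)+\varepsilon\le2\varepsilon.$$
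So the image of the net under $\mu\mapsto\sum_x\mu_xx$ is a $2\varepsilon$-net of $K$.

(b) A minimizer of $\Psi$ has Frobenius norm at most $\Psi(I)=\sqrt d$. The stochastic subgradients in Step 1 have second moment at most $4d/\delta^2$. The standard bound for averaged subgradient descent [15] gives
$$\mathbb E\Psi(\bar H)\le\min\Psi+\frac d{2\alpha r}+\frac{2\alpha d}{\delta^2}\le\min\Psi+1.$$

Each of the following events fails with probability at most $0.1$:

- $\Psi(\bar H)\le10(\min\Psi+1)$, by Markov's inequality.
- $|\hat w-w(PT)|\le\delta$, by Chebyshev's inequality, since a 1-Lipschitz function of $g$ has variance at most one.
- Inequality (4), given the preceding event, by (7).

Assume that all three hold. The dimension is $O(1+\Psi(\bar H)^2)$ by Lemma 2, and Lemma 4 gives the stated bound.

It remains to bound the error. We have $\|x-\bar x\|\le2\delta$ and $(\bar x-\bar x')/2\in\operatorname{conv}T$. Distances between terminals therefore change by at most $6\delta$, and their squares by at most $6\delta(4+6\delta)\le30\delta$. For a query $y$,
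$$\|f(x)-f(y)\|^2=\|\Phi\bar x\|^2+\|y\|^2-2\langle u(y),\Phi\bar x\rangle.$$
Here $\|\Phi\bar x\|$ is within $3\delta$ of $\|x\|$, and the inner product is within $3\delta$ of $\langle y,x\rangle$. The error is at most $15\delta$. Since $30\delta=60\varepsilon$, the proof is complete. ∎

The loss in accuracy can be exchanged for $O(\log n)$ extra dimensions. We also obtain a guarantee for relative error in terms of the aspect ratio $\Delta$, the ratio of the largest to the smallest distance in $X$.

**Corollary 1.** *Let $|X|=n\ge2$ and $\varepsilon\le1/80$. Each of the following can be constructed in randomized polynomial time.*

1. *For $X\subset B$, a $60\varepsilon$-additive embedding of dimension $O(a_\varepsilon(X)\log^5(1/\varepsilon))$.*
2. *For $X\subset B$, an $\varepsilon$-additive embedding of dimension $O(a_\varepsilon(X)\log^5(1/\varepsilon)+\log n)$.*
3. *An $\varepsilon$-terminal embedding with $Y=\mathbb R^d$ of dimension $O(\Delta^2(m^*\log^5(1/\varepsilon)+\log n))$, where $m^*$ is the least dimension of any such embedding.*

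*Proof.* Item 1 combines the two parts of Theorem 2.

For item 2, keep the projection $P$. Since every terminal is within $2\delta$ of $S$,
$$w(P(\pm X))\le w(PT)+2\delta\sqrt{2\log(2n)}.\tag{18}$$
Run Step 3 and the return step with $\pm X$ in place of $T$, with tolerance $\varepsilon/10$, and with $\bar x=x$. The error computation above now gives at most $\varepsilon$, and (18) gives the dimension.

For item 3, translate and scale $X$ to contain $0$ and have diameter one. Then $a_{4\varepsilon}(X)\le m^*$. Compute $P$ with parameter $4\varepsilon$. The set $T'$ of normalized secants $(x-x')/\|x-x'\|$ satisfies $w(PT')\le2\Delta\,w(P(\pm X))$. By (7) and (18), the stated dimension suffices for (4) on $T'$ with tolerance $\delta'=\varepsilon/16$.

As in [3], [4], let $x_0$ be a terminal nearest to $y$, put $u=u(y-x_0)$, and set
$$f(y)=\Big(\Phi x_0+u,\ \sqrt{\|y-x_0\|^2-\|u\|^2}\Big).$$
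The error in the squared distance to a terminal $x$ is at most
$$3\delta'\|x-x_0\|^2+2\delta'\|y-x_0\|\|x-x_0\|\le16\delta'\|x-y\|^2,$$
because $\|y-x_0\|\le\|x-y\|$ and $\|x-x_0\|\le2\|x-y\|$. ∎

## V. Examples

The first two examples show that logarithmic factors are needed in both parts of Theorem 2. The third shows a polynomial gain from adaptivity.

*A ball.* If $X$ is a fine net of the unit ball of $\mathbb R^d$, then $a_\varepsilon(X)\le d$, while $h_{2\varepsilon}(X)$ has order $d\log(1/\varepsilon)$. Part (a) is therefore sharp up to a constant.

*An orthonormal basis.* Let $X=\{0,e_1,\dots,e_n\}$ with $n=\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil$. Proposition 1 with $t=c\log(1/\varepsilon)$ gives $a_{60\varepsilon}(X)=\Omega(n)$ as $\varepsilon\to0$. Counting averages of $\lceil\varepsilon^{-2}\rceil$ points of $\pm X$ gives $h_{2\varepsilon}(X)=O(\varepsilon^{-2}\log\log(1/\varepsilon))$. So part (b) must lose a factor of order at least $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

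*Decaying coordinates.* Let $X=\{j^{-1/2}e_j:j\le n\}$ with $n\ge\varepsilon^{-2}$. The Gaussian width bound and truncation to the leading coordinates both give dimension of order $\varepsilon^{-2}$.

To bound the entropy, cover the first $\lceil1/\varepsilon\rceil$ coordinates by the volume bound and discard those beyond $\varepsilon^{-2}$. The remaining points have norm at most $\sqrt\varepsilon$, so averages of $O(1/\varepsilon)$ of them, with signs, cover their symmetric hull. This gives $h_{2\varepsilon}(X)=O(\varepsilon^{-1}\log(1/\varepsilon))$. Algorithm 1 therefore uses only $O(\varepsilon^{-1}\log^5(1/\varepsilon))$ dimensions.

## VI. Conclusions

We determined the worst-case dimension of terminal embeddings for all numbers of terminals and queries. The bound of Narayanan and Nelson is optimal whenever it improves on the trivial bounds, although the ordinary JL bound can be lowered. For additive error, the entropy of the symmetric convex hull governs the dimension of each data set, and an efficient algorithm nearly attains it.

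Two questions remain open. One is the best power of $\log(1/\varepsilon)$ in Theorem 2. The other is whether the dependence on the aspect ratio in Corollary 1 can be removed for relative error.
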